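# Dirac combs and the failure of interpolation in the Fourier series model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier series model of double descent has been analyzed on the premise that every submatrix of the $D\times D$ discrete Fourier transform matrix has full rank. The premise is false for composite $D$, and this article determines how far it can be rescued. For any fixed, unequal sampling rates of rows and columns, the probability of rank deficiency is $e^{-\Theta(d)}$, where $d=\min\{a+b:ab=D\}$. When $D$ has a divisor between $D^{1/3+\epsilon}$ and $D^{1/2}$, the constant in the exponent is also determined. When $D$ is a power of two, the probability is asymptotic to the expected number of Dirac combs allowed by the sample. The main tool is a bound on the number of support patterns that come close to equality in the uncertainty principle.

## 1 Introduction

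Belkin, Hsu, and Xu [BHX20] studied the double descent curve of the least norm predictor in two models with $n$ observations and $p$ features. In the Gaussian model, the design matrix has full rank almost surely, so any responses can be interpolated once $p\ge n$. In the Fourier series model, the design is a random submatrix of the discrete Fourier transform (DFT) matrix of order $D$. Their risk calculation for this model rests on the assertion that all such submatrices have full rank.

For prime $D$ the assertion is Chebotarëv's theorem. For composite $D$ it fails, because the Fourier transform of the indicator of a subgroup, a *Dirac comb*, is again supported on a subgroup. The most one can hope for is that the design has full rank with high probability, and combs limit how high that probability can be.

We show that this limit is attained. For every composite $D$, combs give the correct order of the exponent. For a class of $D$ that includes the squares and a positive proportion of all integers, they give the correct constant. For powers of two, they give the probability itself up to a factor $1+o(1)$. These conclusions hold for every fixed ratio $p/n\neq1$, however close to the interpolation threshold.

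The difficulty is that combs are not the only obstructions. Other obstructions might be individually less likely but numerous enough to dominate. We rule this out by counting them, with an argument that does not require classifying them.

### 1.1 Related and concurrent works

Rank deficiency of a Fourier submatrix is equivalent to linear dependence of a collection of "spikes and sines." The worst case is governed by the uncertainty principles of Donoho and Stark [DS89], Tao [Tao05], and Meshulam [Mes06], and the role of combs there is classical.

For random collections, Candès and Romberg [CR06] prove independence up to size of order $D/\sqrt{\log D}$, with polynomially small failure probability. The closest result we know is due to Tropp [Tro08]. It allows $c(\epsilon)D$ spikes and sines, for a small constant $c(\epsilon)$, with failure probability $\exp(-D^{1/2-\epsilon})$. It also bounds the condition number, which we do not. For the rank, our results cover all densities below the dimension threshold, remove the $\epsilon$, and identify the dependence on the divisors of $D$.

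Farrell [Far11] finds the limiting singular value distribution, which shows that the rank defect is typically $o(D)$ but does not show that it vanishes. Xu, Shen, and Zhao [XSZ26] have recently re-examined the risk in the Fourier series model. For matrices with independent sign entries, the analogous problem of finding the exponent of the singularity probability was solved by Tikhomirov [Tik20].

Several of our tools are borrowed.

- Proposition 1 adapts an idea from erasure coding: the minimum distance and the higher support weights control the width of the decoding threshold [TZ00, PSZ25].
- The moment estimate in Appendix A is of the kind used in [Far11, AF14].
- Theorem 4 combines Maurey's empirical method [Pis81] with the principle behind Karger's cut-counting bound [Kar93]: objects are few if each is likely to survive an experiment that few can survive together.
- Appendix B uses reduction modulo $1-\omega$, as in Frenkel's proof of Chebotarëv's theorem [Fre03], followed by a weight argument in the style of [MCJ73].

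## 2 Fourier series model

Let $F$ be the unitary matrix with entries $F_{x,\xi}=D^{-1/2}\omega^{x\xi}$, where $x,\xi\in\mathbb Z_D$ and $\omega=e^{-2\pi\mathrm i/D}$. As in [BHX20], each row enters the set $S$ with probability $\rho_n=n/D$ and each column enters the set $T$ with probability $\rho_p=p/D$, all independently. The design matrix is $F_{S,T}$. We study
$$
q_D:=\Pr\big[\operatorname{rank}F_{S,T}<\min\{|S|,|T|\}\big].
$$
By Chebotarëv's theorem, $q_D=0$ when $D$ is prime (see [Tao05]).

We fix $0<\rho_n<\rho_p<1$ and let $D\to\infty$. Since $F$ is symmetric, exchanging $\rho_n$ and $\rho_p$ gives the results for the under-parameterized regime. Positive constants $c,C$ may depend on $\rho_n,\rho_p$ unless they are called absolute, and they may change from line to line.

### 2.1 Probability of rank deficiency

Put $u:=\log(1/\rho_n)$ and $v:=\log(1/(1-\rho_p))$, and define
$$
d:=\min_{ab=D}(a+b),\qquad \Lambda:=\min_{ab=D}(au+bv),
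$$
where $a,b$ range over positive integers. Note that $d\ge2\sqrt D$ and $\min\{u,v\}\,d\le\Lambda\le\max\{u,v\}\,d$.

**Theorem 1.** *For all sufficiently large composite $D$,*
$$
e^{-Cd}\le q_D\le e^{-cd}.
$$
*If $d=o(D)$, then moreover $q_D\le(1-\rho_p+\rho_n)^{(1-o(1))d}$.*

**Theorem 2.** *Suppose $d=o(D^{2/3}/\log D)$. Then*
$$
(1-o(1))\,e^{-\Lambda}\le q_D\le\exp\Big(-\Lambda+\frac{Cd^4\log^3D}{D^2}\Big).
$$
*In particular, $\log q_D=-(1+o(1))\Lambda$.*

The hypothesis holds whenever $D$ has a divisor in $[D^{0.35},D^{0.65}]$. This covers the squares. It also covers all $D$ with no prime factor above $D^{0.3}$, which form a set of positive density.

**Theorem 3.** *If $D$ is a power of two, then*
$$
q_D=\big(1+O(e^{-c\sqrt D})\big)\cdot D\sum_{ab=D}\rho_n^{\,a}(1-\rho_p)^{b}.
$$

For example, take $\rho_n=1-\rho_p=\rho<1/2$. Then $q_D\sim D\rho^{2\sqrt D}$ along $D=4^k$, and $q_D\sim2D\rho^{3\sqrt{D/2}}$ along $D=2\cdot4^k$.

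**Corollary 1.** *Suppose that, given $S$ and $T$, the response vector has a density on $\mathbb C^S$. Then Theorems 2 and 3 also hold for the probability that the least squares/least norm predictor has nonzero training error.*

*Proof.* Up to a null set, the training error is nonzero exactly when $\operatorname{rank}F_{S,T}<|S|$. By Hoeffding's inequality,
$$
0\le\Pr[\operatorname{rank}F_{S,T}<|S|]-q_D\le\Pr[|S|>|T|]\le e^{-(\rho_p-\rho_n)^2D}.\tag{1}
$$
The right-hand side is negligible because $\Lambda=o(D)$ in both theorems. ∎

Some restriction on $d$ is needed in Theorem 2. Take $D=2\ell$ with $\ell$ prime, $\rho_n=1/4$, and $\rho_p=3/4$, so that $e^{-\Lambda}=4^{-\ell-2}$. Let $i=\lfloor\ell/20\rfloor$. With probability at least $3^i4^{-\ell}$, the set $S$ contains exactly $\ell-i$ even residues. Given this, with probability $1-o(1)$, we have $|S|<|T|$ and $T$ misses more than $i$ classes modulo $\ell$. On the even rows, columns that agree modulo $\ell$ coincide, so these $\ell-i$ rows are dependent. Hence $q_D$ is exponentially larger than $e^{-\Lambda}$.

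### 2.2 Supports

Call a $D\times D$ unitary matrix $U$ *flat* if all its entries have modulus $D^{-1/2}$. Let $\Omega$ be the disjoint union of its column and row index sets, and define
$$
\mathcal C:=\{(f,Uf):f\in\mathbb C^D\}\subset\mathbb C^\Omega .
$$
We write subsets of $\Omega$ as $R=A\sqcup B$, where $A$ indexes coordinates of $f$ and $B$ indexes coordinates of $Uf$. Let $\mathcal C(R)$ be the space of vectors in $\mathcal C$ that vanish outside $R$, and let $\nu(R):=\dim\mathcal C(R)$. A *support* is the set of nonzero coordinates of a nonzero vector in $\mathcal C$. The *joint support* of a subspace is the union of the supports of its vectors.

We use two elementary facts. First, let $P$ and $Q$ be the orthogonal projections onto $\{f:\operatorname{supp}f\subseteq A\}$ and $\{f:\operatorname{supp}Uf\subseteq B\}$. The product $QP$ fixes a space of dimension $\nu(R)$, so
$$
\nu(R)\le\|QP\|_{\mathrm F}^2=\frac{|A||B|}{D}\le\frac{|R|^2}{4D}.\tag{2}
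$$

Second,
$$
\text{the vectors of a subspace }W\subseteq\mathcal C\text{ have at most }(2D+1)^{\dim W}\text{ distinct supports.}\tag{3}
$$
Indeed, given $z\in W$, consider the vectors of $W$ that vanish wherever $z$ does. This subspace is cut out of $W$ by at most $\dim W$ coordinate equations, and its joint support is the support of $z$.

Now take $U=F$. The random set of interest is $R=S\sqcup T^c$, for which
$$
\nu(R)=|S|-\operatorname{rank}F_{S,T}.
$$
Thus $\nu(R)\ge1$ exactly when $R$ contains a support. A fixed set $A\sqcup B$ lies in $R$ with probability $e^{-(u|A|+v|B|)}$, and we call $u|A|+v|B|$ its *cost*.

Suppose $ab=D$. Let $A$ be any coset of the subgroup of order $a$, and let $B$ be any coset of the subgroup of order $b$. Then $A\sqcup B$ is a support: take $f$ to be a suitable character multiplied by the indicator of $A$. We call these supports *combs*. There are exactly $D$ of them for each pair $(a,b)$. The cheapest comb and (1) give
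$$
q_D\ge e^{-\Lambda}-e^{-(\rho_p-\rho_n)^2D}.\tag{4}
$$

Meshulam's theorem [Mes06] states the following. Let $A\sqcup B$ be a support, let $d_1$ be the largest divisor of $D$ with $d_1\le|A|$, and let $d_2$ be the smallest divisor with $d_2\ge|A|$. Then
$$
|B|\ge\frac{D}{d_1d_2}\,(d_1+d_2-|A|).
$$
So the point $(|A|,|B|)$ lies on or above the segment joining $(d_1,D/d_1)$ to $(d_2,D/d_2)$. Consequently,
$$
\text{every support for }F\text{ has size at least }d\text{ and cost at least }\Lambda.\tag{5}
$$

### 2.3 Proof of Theorem 1

We say that a random set $R=A\sqcup B$ *has densities* $(\pi_1,\pi_2)$ if it includes coordinates independently, with probability $\pi_1$ on the first side and $\pi_2$ on the second. The set $S\sqcup T^c$ has densities $(\rho_n,1-\rho_p)$, whose sum is less than one.

**Lemma 1.** *Fix $\pi_1,\pi_2>0$ with $\pi_1+\pi_2<1$. If $R$ has these densities, then $\mathbb E\,\nu(R)=o(D)$, uniformly over flat $U$.*

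The proof is in Appendix A. The next result converts this weak bound into a tail bound.

**Proposition 1.** *In the setting of Lemma 1, fix $0<t<\log(1/(\pi_1+\pi_2))$. Let $w$ be the smallest size of a support. There is $c=c(\pi_1,\pi_2,t)>0$ such that, for all large $D$ and all integers $j\ge1$,*
$$
\Pr[\nu(R)\ge j]\le\exp\big(-t\max\{w,2\sqrt{jD}\}\big)+e^{-cD}.
$$

*Proof.* Choose $t_1$ with $t<t_1<\log(1/(\pi_1+\pi_2))$. Then choose $\epsilon,\eta\in(0,1)$ with $(1-\epsilon)(t_1-\sqrt\eta/\epsilon)\ge t$. Let $R_0$ have densities $(e^{t_1}\pi_1,e^{t_1}\pi_2)$. Adding or removing one coordinate changes $\nu$ by at most one. So Lemma 1 and the bounded differences inequality give
$$
\Pr[\nu(R_0)>\eta D]\le e^{-\eta^2D/4}
$$
for large $D$.

Give the elements of $R_0$ independent exponential lifetimes of rate one, and let $R_\tau$ be the set alive at time $\tau$. Then $R_{t_1}$ has the law of $R$. Condition on $R_0$, and assume $\nu(R_0)\le\eta D$.

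Suppose $\mathcal C(R_\tau)$ has dimension $r\ge1$. This space stays the same until an element of its joint support dies, and then its dimension drops by exactly one. By (2), the joint support has at least
$$
w_r:=\max\{w,2\sqrt{rD}\}
$$
elements. Given the past, the time spent at dimension $r$ is therefore exponential with rate at least $w_r$.

Put $\lambda=(1-\epsilon)w_j$. For $r\ge j$, the conditional moment generating function of this time at $\lambda$ is at most
$$
(1-\lambda/w_r)^{-1}\le\exp\big(\lambda/(\epsilon w_r)\big).
$$
Also $\sum_{r\le\eta D}1/w_r\le\sqrt\eta$. By Markov's inequality, the total time spent at dimensions $r\ge j$ exceeds $t_1$ with probability at most
$$
\exp\big(-\lambda(t_1-\sqrt\eta/\epsilon)\big)\le e^{-tw_j}.\qquad∎
$$

For $U=F$ we have $w=d$ by (5). Proposition 1 with $j=1$ gives $q_D\le e^{-td}+e^{-cD}$ for every fixed positive $t<\log(1/(1-\rho_p+\rho_n))$. This proves both upper bounds in Theorem 1.

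If $\Lambda\le(\rho_p-\rho_n)^2D/2$, the lower bound follows from (4). Otherwise $d\ge cD$. In that case write $D=ab$ with $a,b\ge2$. With probability at least $e^{-CD}$, the set $S\sqcup T^c$ is equal to a specified comb of type $(a,b)$. On this event $|S|=a\le D-b=|T|$, and the rank is less than $|S|$. ∎

## 3 Counting supports

By (5), no single support is more likely than the cheapest comb. To prove Theorem 2, we must also show that there are few small supports. This is true of every flat matrix.

**Theorem 4.** *There is an absolute constant $C$ such that, for every flat unitary matrix of order $D\ge2$ and every integer $s\ge1$, the number $N(s)$ of supports of size at most $s$ satisfies*
$$
N(s)\le\exp\Big(\frac{Cs^4\log^3D}{D^2}\Big).
$$

For $s=O(\sqrt D)$ the bound is $\exp(O(\log^3D))$, whereas $\Omega$ has $\exp(\Theta(\sqrt D\log D))$ subsets of size of order $\sqrt D$. In this range the exponent is within a factor $O(\log D)$ of the best possible. For the Walsh–Hadamard matrix of order $D=4^k$, the $k$-dimensional subspaces of $\mathbb F_2^{2k}$ already give $N(2\sqrt D)\ge2^{k^2}$.

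The idea of the proof is as follows. The large coordinates of a sparse vector in $\mathcal C$ have a short description, but its tiny coordinates need not have one, so we cannot encode supports directly. We show instead that the span of many independent sparse vectors contains a vector with more than $2s$ large coordinates. A random set of density close to one is unlikely to contain any such set of large coordinates. The sparse vectors that it does allow are then confined to a space of small dimension.

### 3.1 Proof of Theorem 4

By (2), we may assume $s\ge2\sqrt D$. Put
$$
j:=\Big\lceil\frac{16s^2}{D}\Big\rceil,\qquad\lambda:=\frac{C_0\,js\log^3D}{D},
$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.** *There are families $\mathcal K_h$ of $h$-element subsets of $\Omega$, for $2s<h\le2D$, with $|\mathcal K_h|\le e^{\lambda h}$ and the following property. If a $j$-dimensional subspace of $\mathcal C$ has a joint support of size at most $js$, then this joint support contains a member of some $\mathcal K_h$.*

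*Proof.* Write the subspace as $\{(f,Uf):f\in V\}$, and let $\Pi$ be the orthogonal projection onto $V$.

**A vector with many large coordinates.** Let $f$ be a standard complex Gaussian vector in $V$, and put $z=(f,Uf)$. For $y\in\Omega$, let $\ell_y:=\mathbb E|z_y|^2$. Take any $A\sqcup B$ of size at most $4s$, with projections $P,Q$ as in (2). We have
$$
\Pi=QP\Pi+Q(I-P)\Pi+(I-Q)\Pi,\qquad\|QP\|_{\mathrm F}\le\frac{2s}{\sqrt D}\le\frac{\sqrt j}{2}.
$$
Since $\|\Pi\|_{\mathrm F}=\sqrt j$, it follows that
$$
\sum_{y\notin A\sqcup B}\ell_y=\|(I-P)\Pi\|_{\mathrm F}^2+\|(I-Q)\Pi\|_{\mathrm F}^2\ge\frac j8 .
$$
Order the variances as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. Then $\sum_{i>4s}\ell_{(i)}\ge j/8$. Because $\sum_{i=2}^{2D}1/i\le\log(2D)$, some $i>4s$ satisfies
$$
\ell_{(i)}\ge\frac{j}{8i\log(2D)}.
$$

For each of the $i$ coordinates of largest variance, $|z_y|^2/\ell_y$ is exponential with mean one. Hence $\Pr[|z_y|^2<\ell_y/8]\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of these coordinates satisfy $|z_y|^2\ge\ell_y/8$. Also $\|f\|^2\le2j$ with probability at least $1/2$.

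Fix an outcome with both properties, and rescale so that $\|f\|=1$. With $h:=\lceil i/2\rceil>2s$, at least $h$ coordinates of $z$ have modulus at least
$$
\theta_h:=\big(256\,h\log(2D)\big)^{-1/2}.
$$

**A short description.** The unit vector $Uf$ has at most $js$ nonzero entries. So the absolute values of the real and imaginary parts of its entries sum to at most $\sqrt{2js}$. Since $f=U^*(Uf)$, the vector $f$ lies in the convex hull of the $4D$ vectors
$$
\zeta\sqrt{2js}\;U^*e_\xi,\qquad\zeta\in\{\pm1,\pm\mathrm i\},
$$
where $e_\xi$ ranges over the standard basis. All entries of these vectors have modulus $\sqrt{2js/D}$.

Average $m$ independent samples from a distribution on these vectors with mean $f$. Apply Hoeffding's inequality to real and imaginary parts. The probability that some coordinate has error at least $\theta_h/2$ is at most
$$
4D\exp\Big(-\frac{m\theta_h^2D}{32js}\Big).
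$$
This is less than one for
$$
m=m_h:=\Big\lceil\frac{32js\log(5D)}{D\theta_h^2}\Big\rceil=O\Big(\frac{hjs\log^2D}{D}\Big),
$$
where the last estimate uses $hjs\ge D$. The same argument approximates $Uf$ using the columns of $U$.

Thus there is a list of at most $(4D)^{2m_h}\le e^{\lambda h}$ vectors, depending only on $U,s,h$, that contains some $\tilde z$ with $\|\tilde z-z\|_\infty<\theta_h/2$. The set $\{y:|\tilde z_y|>\theta_h/2\}$ has at least $h$ elements and is contained in the support of $z$.

Fix an ordering of $\Omega$. For each listed vector whose set has at least $h$ elements, put the first $h$ of them into $\mathcal K_h$. ∎

Let $Y\subseteq\Omega$ contain each coordinate independently with probability $e^{-4\lambda}$. Call $Y$ *good* if it contains no member of any $\mathcal K_h$. Since $\lambda s\ge\log(4D)$ for $C_0$ large enough,
$$
\Pr[Y\text{ is not good}]\le\sum_{2s<h\le2D}e^{-3\lambda h}\le2De^{-6\lambda s}\le\tfrac12e^{-4\lambda s}.
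$$
Therefore each support $R$ of size at most $s$ satisfies
$$
\Pr[R\subseteq Y\text{ and }Y\text{ is good}]\ge\tfrac12e^{-4\lambda s}.
$$

Suppose $Y$ is good. Then the vectors of $\mathcal C(Y)$ with at most $s$ nonzero coordinates span a space of dimension less than $j$. Otherwise $j$ of them would span a subspace to which Lemma 2 applies, with joint support inside $Y$. By (3), a good $Y$ therefore contains at most $(2D+1)^j$ supports of size at most $s$. Summing the last display over $R$ gives
$$
N(s)\le2e^{4\lambda s}(2D+1)^j.
$$
Substituting the values of $j$ and $\lambda$ proves the theorem. ∎

### 3.2 Proof of Theorem 2

The lower bound is (4). For the upper bound, we first remove the large supports. Define $\tau>0$ by $e^{-3\tau}=1-\rho_p+\rho_n$, and put
$$
r:=\Big\lceil\frac{\Lambda^2}{\tau^2D}\Big\rceil,\qquad s:=\Big\lceil\frac{3\Lambda}{\tau}\Big\rceil=O(d).
$$
Generate $R=S\sqcup T^c$ in two steps. First draw $R'$ with densities $(e^\tau\rho_n,\,e^\tau(1-\rho_p))$. Then keep each element of $R'$ independently with probability $e^{-\tau}$.

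The densities of $R'$ sum to $e^{-2\tau}$, so Proposition 1 applies with $t=\tau$. Since $\Lambda=o(D)$, it gives
$$
\Pr[\nu(R')\ge r]\le e^{-2\Lambda}+e^{-cD}\le2e^{-2\Lambda}
$$
for large $D$.

If $\nu(R')<r$, then $R'$ contains at most $(2D+1)^r$ supports by (3). This number is $e^{o(\Lambda)}$, because $r\log D=O(d^2\log D/D)=o(d)$. Each support of size greater than $s$ survives the second step with probability at most $e^{-3\Lambda}$. Hence
$$
q_D\le\Pr[R\text{ contains a support of size at most }s]+3e^{-2\Lambda}.\tag{6}
$$

By (5), the first term is at most $N(s)e^{-\Lambda}$, and Theorem 4 gives the claimed upper bound. Finally, $d^4\log^3D/D^2=o(d)$ by hypothesis, so $\log q_D=-(1+o(1))\Lambda$. ∎

### 3.3 Proof of Theorem 3

For powers of two, a support either contains a comb or is substantially larger than one.

**Lemma 3.** *Let $D$ be a power of two, and let $A\sqcup B$ be a support for $F$ with $|A|,|B|<D$. Then there is a factorization $D=a_0b_0$ with $|A|\ge a_0$ and $|B|\ge b_0$ that has the following property: if $|A|<3a_0/2$ and $|B|<3b_0/2$, then $A\sqcup B$ contains a comb.*

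The proof is in Appendix B. Let
$$
M:=D\sum_{ab=D}e^{-(au+bv)}\ge e^{-\Lambda}
$$
be the expected number of combs in $R$.

**Upper bound.** Here $d$, $\Lambda$, and $s$ are all $\Theta(\sqrt D)$. Consider a support of size at most $s$ that contains no comb. In Lemma 3 we have $a_0,b_0\le s$, so both are at least $D/s$. The cost of this support is therefore at least
$$
a_0u+b_0v+\tfrac12\min\{a_0u,b_0v\}\ge\Lambda+c\sqrt D.
$$
By Theorem 4, there are at most $\exp(O(\log^3D))$ such supports. So (6) gives
$$
q_D\le M+\exp\big(-\Lambda-c\sqrt D+O(\log^3D)\big)+3e^{-2\Lambda}\le\big(1+O(e^{-c'\sqrt D})\big)M
$$
for some $c'>0$.

**Lower bound.** Two distinct combs are the supports of linearly independent vectors. By (2), their union $A\sqcup B$ has $|A||B|\ge2D$, so its cost is at least $2\sqrt2\sqrt{uvD}$. On the other hand, choosing $a$ to be a power of two within a factor $\sqrt2$ of $\sqrt{vD/u}$ shows that
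$$
\Lambda\le\tfrac32\sqrt2\sqrt{uvD}
$$
for large $D$. There are $O(D\log D)$ combs. Bonferroni's inequality now shows that $R$ contains a comb with probability at least $M-O(e^{-\Lambda-c\sqrt D})$. Applying (1) completes the proof. ∎

## 4 Discussion

The full-rank step in the analysis of the Fourier series model is valid outside an event whose probability is governed by the divisors of $D$. For the power-of-two lengths common in computation, this probability is $e^{-\Theta(\sqrt n)}$. A guarantee for these lengths that entails a full-rank design therefore cannot have the $e^{-\Omega(n)}$ failure probability of the Gaussian concentration bounds in [BHX20]. Raising $\rho_p$ to any fixed value below one changes only the constant in the exponent.

The proofs of Theorems 1 and 2 use only flatness, the existence of a subgroup of every order dividing $D$, and Meshulam's inequality. All three hold for every finite abelian group. Both theorems therefore apply unchanged to Walsh features and to multidimensional Fourier features.

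Two questions remain open. The first is the constant in the exponent when $d$ is of order at least $D^{2/3}/\log D$. Here Theorem 1 gives only the order of the exponent, and the example $D=2\ell$ shows that combs need not dominate when $d$ is of order $D$. Replacing $s^4/D^2$ by $s^2/D$ in Theorem 4 would extend Theorem 2 to $d=o(D/\log^3D)$. The second is the value of $q_D$ at the interpolation threshold $\rho_n=\rho_p$, where Proposition 1 does not apply.

## A Proof of Lemma 1

Let $P,Q$ be the projections associated with $R$, and set
$$
X:=\frac{P-\pi_1I}{\sqrt{\pi_1(1-\pi_1)}},\qquad Y:=\frac{Q-\pi_2I}{\sqrt{\pi_2(1-\pi_2)}}.
$$
The matrices $X$ and $UYU^*$ are diagonal, and their $2D$ diagonal entries are independent, bounded, and centered.

Fix an even integer $k$. Expand $\operatorname{tr}(XY)^k$ as a sum over $k$ column indices and $k$ row indices of $U$. Each term contains $2k$ entries of $U$ or $U^*$, whose product has modulus $D^{-k}$. A term has mean zero if some index occurs exactly once on its side. The remaining terms have at most $k/2$ distinct indices on each side, so there are $O_k(D^k)$ of them. Thus
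$$
|\mathbb E\operatorname{tr}(XY)^k|\le C_k,
$$
where $C_k$ depends only on $k,\pi_1,\pi_2$.

By Jordan's lemma on two projections, $\mathbb C^D$ is an orthogonal sum of subspaces of dimension one or two that are invariant under both $P$ and $Q$, with both projections of rank one on each two-dimensional summand. On a one-dimensional summand, $XY$ is a real scalar. On a two-dimensional summand, $X$ and $Y$ are Hermitian with determinant $-1$, so $XY$ has real trace and determinant one. Hence every eigenvalue of $XY$ is real or has modulus one. In either case its $k$-th power has real part at least $-1$.

The ranges of $P$ and $Q$ intersect in a space of dimension $\nu(R)$. On this space, $XY$ is multiplication by
$$
\gamma:=\sqrt{\frac{(1-\pi_1)(1-\pi_2)}{\pi_1\pi_2}}>1.
$$
It follows that $\gamma^k\,\mathbb E\,\nu(R)\le D+C_k$. Divide by $D$, let $D\to\infty$, and then let $k\to\infty$. ∎

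## B Proof of Lemma 3

Write $a=|A|$ and $b=|B|$. Let $b_0$ be the power of two with $b_0\le b<2b_0$, and let $a_0:=D/b_0\ge2$.

The conditions $\operatorname{supp}f\subseteq A$ and $\operatorname{supp}Ff\subseteq B$ form a linear system over $\mathbb Q(\omega)$ with a nonzero complex solution. So the system has a nonzero solution $f$ with entries in $\mathbb Z[\omega]$. Since $D$ is a power of two, $1-\omega$ has norm $2$ and $\mathbb Z[\omega]/(1-\omega)\cong\mathbb F_2$. After dividing by a power of $1-\omega$, we may assume that some entry of $f$ is nonzero modulo $1-\omega$.

The polynomial $\sum_{x=0}^{D-1}f(x)z^x$ vanishes at $\omega^\xi$ for every $\xi\notin B$. It is therefore divisible in $\mathbb Z[\omega][z]$ by the monic polynomial $\prod_{\xi\notin B}(z-\omega^\xi)$. Its reduction $\bar f\in\mathbb F_2[z]$ is nonzero, has all its exponents in $A$, and is divisible by $(z+1)^{D-b}$. Over $\mathbb F_2$,
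$$
(z+1)^{D-2b_0}=\frac{z^D+1}{z^{2b_0}+1}=\sum_{i=0}^{a_0/2-1}z^{2b_0i}.
$$
So we can write
$$
\bar f(z)=g(z)\sum_{i=0}^{a_0/2-1}z^{2b_0i},
$$
where $g\ne0$ has degree less than $2b_0$ and is divisible by $(z+1)^{2b_0-b}$.

The number of terms of $\bar f$ is $a_0/2$ times the number of terms of $g$. The latter number is positive and even, because $g(1)=0$. This proves $a\ge a_0$.

Now suppose $a<3a_0/2$ and $b<3b_0/2$. Then $g$ has exactly two terms, say $g(z)=z^x(1+z^y)$ with $0<y<2b_0$. The multiplicity of $1$ as a root of $g$ is the largest power of two dividing $y$. This multiplicity is at least $2b_0-b>b_0/2$, which forces $y=b_0$. The exponents of $\bar f$ therefore form the coset $x+b_0\mathbb Z_D$. Hence $A$ contains a coset of the subgroup of order $a_0$.

Since $a_0\le a<2a_0$, the same argument applies with $A$ and $B$ exchanged and $F^{-1}$ in place of $F$. It shows that $B$ contains a coset of the subgroup of order $b_0$. The two cosets form a comb. ∎
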